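# Sharp Dependence of Generic Proximal Point Rates on the Error Tolerance and the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a maximal monotone inclusion $w\in T(x)$ in $\mathbb R^n$ can be solved, for almost every $w$ in the range of $T$, by methods that access $T$ only through inexact proximal subproblems. The $k$-th subproblem has a regularization parameter proportional to $k^{\sigma}$ and a relative error tolerance proportional to $k^{-\tau}$, and any approximate solution within the tolerance may be returned. The supremum of the exponents $\alpha$ for which a randomized method can guarantee the asymptotic error $k^{-\alpha k}$ is $\sigma+\min\{1/2,\tau+1/n\}$ if approximate solutions lie in the graph of $T$. It is $\min\{\sigma+1/2,\tau+\sigma/2\}$ if they may lie in the $\varepsilon$-enlargement. In particular, with a fixed parameter and a fixed tolerance, a deterministic method converges superlinearly in the first case, with the optimal exponent $1/\max\{n,2\}$, while in the second case no method can guarantee superlinear convergence. The upper bounds need no smoothness of $T$. The lower bounds already hold for strongly convex functions with Lipschitz gradients.

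**Keywords:** Maximal monotone operator, proximal point method, relative error, superlinear convergence, lower bounds.

## 1 Introduction

Given a maximal monotone operator $T$ on $\mathbb R^n$ and a vector $w$ in its range, we study the problem

$$\text{find } x\in\mathbb R^n \text{ such that } 0\in T_w(x):=T(x)-w. \tag{1}$$

The proximal point method [10] replaces (1) by the subproblems $0\in c_kT_w(y)+y-x^k$, which in practice are solved approximately. Following Solodov and Svaiter [13], a triple $(y^k,v^k,\varepsilon_k)$ is accepted if

$$v^k\in T_w^{\varepsilon_k}(y^k),\qquad r^k:=c_kv^k+y^k-x^k,\qquad \|r^k\|^2+2c_k\varepsilon_k\le\delta_k^2\|y^k-x^k\|^2. \tag{2}$$

Here $\varepsilon_k\ge0$, and $v\in T_w^\varepsilon(y)$ means that $\langle v-v',y-y'\rangle\ge-\varepsilon$ whenever $v'\in T_w(y')$; see [1]. We call $x^k$ a *query*, and a triple satisfying (2) an *answer*. In the *graph model* we require $\varepsilon_k=0$, so that $v^k\in T_w(y^k)$ as in [10]. In the *enlargement model* all answers are allowed.

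Rates of convergence are usually derived from Rockafellar's condition that (1) has a unique solution $x^*$ and

$$\|y-x^*\|\le L\|v\|\quad\text{whenever } v\in T_w(y) \text{ and } \|v\| \text{ is small}. \tag{3}$$

By a theorem of Mignot [9], this holds for almost every $w$ in the range of $T$. Under (3), Solodov and Svaiter [14] proved that the hybrid step $x^{k+1}=x^k-c_kv^k$ eventually multiplies the error by at most

$$\frac{\mu_k+\delta_k}{1+\mu_k\delta_k},\qquad \mu_k=\frac{L}{\sqrt{L^2+c_k^2}}. \tag{4}$$

This is smaller than their estimate for the classical step $x^{k+1}=y^k$. They point out that comparing upper estimates does not decide which method is faster. Behind that comparison lies a more basic question: for given $c_k$ and $\delta_k$, how fast can *any* method be?

We answer it for almost every right-hand side, when

$$c_k=c_1k^{\sigma},\qquad \delta_k=\delta k^{-\tau},\qquad c_1>0,\quad 0<\delta<1,\quad \sigma,\tau\ge0. \tag{5}$$

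A *method* chooses $x^k$ as a Borel function of $w$, a random seed and the previous answers. A *solver* chooses an answer as a Borel function of the queries made so far, and may depend on $T$ and $w$. The *exponent* of a run is

$$\liminf_{k\to\infty}\frac{\log(1/\|x^k-x^*\|)}{k\log k}.$$

A positive exponent implies R-superlinear convergence, and (4) gives the exponent $\min\{\sigma,\tau\}$. We prove that the supremum of the exponents that a method can guarantee, for every $T$, almost every $w$ in its range and every solver, is

$$\alpha^*=\begin{cases}\sigma+\min\{\tfrac12,\ \tau+\tfrac1n\}&\text{in the graph model},\\[3pt] \min\{\sigma+\tfrac12,\ \tau+\tfrac\sigma2\}&\text{in the enlargement model}.\end{cases} \tag{6}$$

Three consequences stand out.

* In the graph model, superlinear convergence requires neither $c_k\to\infty$ nor $\delta_k\to0$. For $n\ge3$, however, any fixed positive tolerance lowers the exponent from $\sigma+1/2$ to $\sigma+1/n$.
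* For $n\ge3$, this loss disappears exactly when $\tau\ge 1/2-1/n$. Such tolerances need not be summable. Further accuracy, even exact solution, does not improve the exponent.
* The two error terms in (2), which are interchangeable in (4), have different effects. With enlargements, the corresponding threshold is $\tau=(1+\sigma)/2$. If $c_k$ and $\delta_k$ are fixed, only linear convergence can be guaranteed.

The closest generic result that we know of is Rockafellar's theorem on Q-linear convergence [11]. Burke and Qian [2] accelerate the proximal point method by matrix updates; their superlinear theory uses differentiability assumptions and vanishing tolerances. Rates of the form $(C/k)^{k/2}$ are known under Lipschitz assumptions on the Jacobian, for Broyden's methods [8] and within the hybrid framework [7]. Superlinear results for nonsmooth problems use further structure, such as semismoothness [3] or concavity of a scalar equation [17]. Our subject is the exact effect of inexactness when no such structure is assumed.

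Section 2 gives a quantitative form of Mignot's theorem. In Section 3 we construct a hybrid secant method that attains any prescribed exponent below $\alpha^*$. In Section 4 we show that no method does better.

Multiplying $T$ and $w$ by $c_1$, we assume from now on that $c_1=1$. The letter $C$ denotes positive constants that do not depend on iteration or scale indices.

## 2 Generic behavior of the inverse operator

Mignot's theorem [9] states the following. For almost every $w$ in the range of $T$, the set $T^{-1}(w)=\{x^*\}$ is a singleton, $T^{-1}(w+v)$ is nonempty for small $v$, and there is a matrix $A_\infty$ with

$$\sup\{\|y-x^*-A_\infty v\| : y\in T^{-1}(w+v)\}=o(\|v\|). \tag{7}$$

Monotonicity gives $\langle A_\infty v,v\rangle\ge0$ for all $v$.

We need to know how small the remainder is at most scales. For Lipschitz maps, mean deviations from affine maps are square summable over dyadic scales, by Dorronsoro's theorem [4]. For uniform deviations, square summability is known to fail in higher dimensions [5]. A solver responds to a random query with the worst point of a small neighborhood, so we need an estimate between these two.

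Let $\bar n=\max\{n,2\}$, and let $B_j$ be the closed ball of radius $2^{-j}$ about the origin. For a continuous function $\omega\ge0$ on $B_j$ and $i\ge j$, put

$$\omega^{[i]}(h)=\max\{\omega(v): v\in B_j,\ \|v-h\|\le2^{1-i}\},\qquad h\in B_j.$$

Note that $\omega^{[j]}$ is the constant $\max_{B_j}\omega$. We say that matrices $A_j$ and continuous functions $\omega_j\ge0$ on $B_j$ are *controlled* if there are $a_j,b_j\ge0$ such that

$$\sum_j a_j^2<\infty,\qquad \sum_j b_j^s<\infty\quad\text{for every } s>\bar n, \tag{8}$$

and, for all large $j$ and all $i\ge j$,

$$\|A_{j+1}-A_j\|\le a_j,\qquad \frac1{|B_j|}\int_{B_j}\omega_j^{[i]}(h)\,dh\le a_j2^{-j}+b_i2^{-i}. \tag{9}$$

**Lemma 1** *Let $F:\mathbb R^n\to\mathbb R^N$ be Lipschitz. For almost every $w$ there are matrices $A_j$ such that $A_j$ and $\omega_j(v)=\|F(w+v)-F(w)-A_jv\|$ are controlled.*

**Proof.** The statement is local, so we may assume that $F$ has compact support. For a function $\varphi$ write $\varphi_j=2^{jn}\varphi(2^j\cdot)$. Choose a real Schwartz function $\varphi$ whose Fourier transform has compact support and equals one near zero. For $j\in\mathbb Z$ define $G_j=\varphi_j*F$, $D_j=G_{j+1}-G_j$, and

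$$\begin{aligned}N_j(w)&=\sup_{\|h\|\le2^{1-j}}\big(2^j\|D_j\|+\|\nabla D_j\|+2^{-j}\|\nabla^2D_j\|\big)(w+h),\\ P_j(w)&=2^j\sup_{\|h\|\le2^{1-j}}\|(F-G_j)(w+h)\|.\end{aligned}$$

Since $F$ is Lipschitz, $\|F-G_j\|_\infty\le C2^{-j}$, and hence $\|D_j\|_\infty\le C2^{-j}$. The Fourier transform of $D_j$ is supported in the $2^j$-dilate of a fixed annulus. By Plancherel's theorem,

$$\sum_j4^j\|D_j\|_2^2\le C\|\nabla F\|_2^2.$$

Let $\psi$ be a Schwartz function whose Fourier transform equals one on that annulus. Then $D_j=\psi_j*D_j$, so $N_j\le\Psi_j*(2^j\|D_j\|)$, where

$$\Psi(x)=\sup_{\|h\|\le2}(|\psi|+\|\nabla\psi\|+\|\nabla^2\psi\|)(x+h)$$

is integrable. Thus the $N_j$ are uniformly bounded and $\sum_j\|N_j\|_2^2<\infty$. It follows that $\sum_j\|N_j\|_s^s<\infty$ for every $s\ge2$.

We have $F-G_j=\sum_{t\ge j}D_t$, and a ball of radius $2^{1-j}$ is covered by $C2^{(t-j)n}$ balls of radius $2^{1-t}$. Therefore

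$$\|P_j\|_s\le C\sum_{t\ge j}2^{-(t-j)(1-n/s)}\|N_t\|_s.$$

By Young's inequality for sequences, $\sum_j\|P_j\|_s^s<\infty$ for $s>\bar n$.

Let a star denote the Hardy–Littlewood maximal function. The maximal operator is bounded on $L^s$ for $s>1$ [15, Chapter I]. Hence, for almost every $w$, the numbers

$$a_j=2\sum_{t\in\mathbb Z}2^{-|t-j|}N_t^*(w),\qquad b_j=P_j^*(w)$$

satisfy (8). Also $N_t\le N_t^*$ by continuity. With $A_j=\nabla G_j(w)$, this gives the first inequality of (9).

Finally, $\nabla^2G_j=\sum_{t<j}\nabla^2D_t$. For $v,h\in B_j$ with $\|v-h\|\le2^{1-i}$ we therefore have

$$\begin{aligned}\|G_j(w+v)-G_j(w)-A_jv\|&\le4^{-j}\sum_{t<j}2^tN_t(w),\\ \|(F-G_j)(w)\|&\le\sum_{t\ge j}2^{-t}N_t(w),\\ \|(F-G_j)(w+v)\|&\le\sum_{j\le t<i}2^{-t}N_t(w+h)+2^{-i}P_i(w+h).\end{aligned}$$

Add these inequalities, maximize over $v$ and average over $h$. This proves the second inequality of (9). □

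The operator $T^{-1}$ need not be continuous or single-valued. We pass to it by Marcinkiewicz's device of measuring the distance to a good set; compare [15].

**Lemma 2** *For almost every $w$ in the range of $T$, relation (7) holds, and there are controlled $A_j,\omega_j$ such that $A_j\to A_\infty$ and, for all large $j$,*

$$\|y-x^*-A_jv\|\le\omega_j(v)\qquad\text{whenever } v\in B_j\cap T_w(y). \tag{10}$$

**Proof.** For an integer $K\ge1$, let $E_K$ be the set of $w$ such that $T^{-1}(w)$ is a single point $S(w)$, $\|S(w)\|\le K$, and

$$\|y-S(w)\|\le K\|u-w\|\quad\text{whenever } y\in T^{-1}(u),\ \|u-w\|\le1/K.$$

By (7), these sets cover almost all of the range of $T$. The map $S$ is $2K^2$-Lipschitz on $E_K$. Extend it to a Lipschitz map $\tilde S$ on $\mathbb R^n$, and let $\Delta=\operatorname{dist}(\cdot,E_K)$. For $w\in E_K$, small $v$ and $y\in T^{-1}(w+v)$, comparison with almost nearest points of $E_K$ gives

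$$\|y-\tilde S(w+v)\|\le C\Delta(w+v).$$

Apply Lemma 1 to $F=(\tilde S,\Delta)$. For almost every $w\in E_K$ it gives matrices with blocks $A_j$ and $A_j'$, where $A'_j$ is a row, together with deviations $\tilde\omega_j$ and numbers $a_j,b_j$.

Since $\Delta\ge0$ and $\Delta(w)=0$, we have $\tilde\omega_j(h)\ge\max\{-A_j'h,0\}$. Averaging over $B_j$ and letting $i\to\infty$ in (9) yields $\|A_j'\|\le Ca_j$. Thus (10) holds with $\omega_j=C(\tilde\omega_j+a_j2^{-j})$. After multiplying $a_j,b_j$ by a constant, we retain (9).

Taking $i=j$ in (9) gives $\max_{B_j}\omega_j=o(2^{-j})$. Comparison of (10) with (7) then shows that $A_j\to A_\infty$. □

## 3 Superlinear convergence of a hybrid secant method

We begin with some properties of an answer $(y,v,\varepsilon)$ to a query $x$, with parameter $c\ge1$ and tolerance $\delta_k$. Write $d=x-y$ and $r=cv-d$. By (2),

$$(1-\delta)\|d\|\le c\|v\|\le2\|d\|,\qquad \sqrt\varepsilon\le\delta_k\|d\|/\sqrt c. \tag{11}$$

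Let $\bar x$ solve (1). From $\langle v,y-\bar x\rangle\ge-\varepsilon$ and $2c\langle v,d\rangle=c^2\|v\|^2+\|d\|^2-\|r\|^2$ we obtain

$$2c\langle v,x-\bar x\rangle\ge c^2\|v\|^2+(1-\delta^2)\|d\|^2. \tag{12}$$

This is equivalent to the basic inequality of [13, 14],

$$\|x-cv-\bar x\|^2\le\|x-\bar x\|^2-(1-\delta^2)\|d\|^2. \tag{13}$$

By Minty's theorem there is a pair $v'\in T_w(y')$ with $y'+v'=y+v$. The definition of the enlargement gives

$$\|y-y'\|=\|v-v'\|\le\sqrt\varepsilon. \tag{14}$$

In particular, $\|v'\|\le3\|d\|$. If (3) holds and $\|d\|$ is small, it follows that

$$\sqrt{1-\delta^2}\,\|d\|\le\|x-x^*\|\le(2+3L)\|d\|. \tag{15}$$

The method works in cycles. Each cycle estimates the derivative of $T^{-1}$ and reuses that estimate for several steps, as in Shamanskii's method [12]. The hybrid step serves as a safeguard; for related safeguards see [16].

**Algorithm.** Fix $\alpha>0$ and a starting point. Suppose a cycle starts at $z$ and its first query has index $k$. Put $\ell=\lceil\log_2k\rceil+2$. Each occurrence of $\zeta$ below is a new independent vector, uniform in the unit ball.

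1. Query $z$, obtaining $y_0,v_0$. Put $\rho=\|z-y_0\|$.
2. For $i=1,\dots,n$, choose (by a fixed Borel rule) a unit vector $u_i$ orthogonal to $v_1,\dots,v_{i-1}$. Query $z+kc_k\rho(u_i+\zeta/\ell)$, obtaining $y_i,v_i$. Define $M$ by $Mv_i=y_i-z$ for $i=1,\dots,n$. If these $v_i$ are dependent, or if $\|M\|>\ell$, set $M=0$.
3. Put $q_0=z$ and $R_i=\ell\rho k^{-\alpha i}$. For $i=0,\dots,\ell-1$, query $q_i+R_i\zeta$, obtaining $y,v$, and set $q_{i+1}=y-Mv$.
4. Query $q_\ell$, obtaining $\hat y$. If $\|q_\ell-\hat y\|\le\rho/\ell$ and $\|q_\ell-z\|\le k^{-2}$, start the next cycle at $q_\ell$. Otherwise start it at $z-c_kv_0$.

The *deterministic version* takes $\zeta=0$ throughout. It does not depend on $\alpha$.

**Theorem 1** *Let $T$ be maximal monotone on $\mathbb R^n$, assume (5), and let $\alpha^*$ be given by (6). For every $w$ in the range of $T$, the starting points of the cycles converge to a solution of (1). For almost every such $w$, the solution is unique and the following hold.*

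*(a) If $0<\alpha<\alpha^*$, then for every solver the exponent of the run is at least $\alpha$, almost surely.*

*(b) If $\tau=0$, the deterministic version has exponent at least $\alpha^*$ for every sequence of answers.*

**Proof.** Let $z_m$ and $k_m$ be the values of $z$ and $k$ in cycle $m$. A cycle has $n+\ell+2$ queries, so $k_m\sim m\log_2m$ and $\ell\sim\log_2m$.

*Global convergence.* For any solution $\bar x$, (13) and Step 4 give

$$\|z_{m+1}-\bar x\|\le\|z_m-\bar x\|+k_m^{-2}.$$

Hence $\|z_m-\bar x\|$ converges, and $\rho$ stays bounded. Along cycles that reject $q_\ell$, (13) gives $\rho\to0$. Along cycles that accept it, $\|z_{m+1}-\hat y\|\le\rho/\ell\to0$.

Thus a subsequence of $\{z_m\}$ has answers with $d\to0$. By (11), (14) and closedness of the graph of $T$, its cluster points solve (1). Taking one of them as $\bar x$ proves convergence of $\{z_m\}$.

*Linear convergence.* Fix $w$ as in Lemma 2, so that (3) holds. If some $z_m=x^*$, then all later queries equal $x^*$, and there is nothing to prove. Otherwise put

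$$Y_m=\log_2(1/\|z_m-x^*\|).$$

By (15), $\rho$ is comparable to $2^{-Y_m}$ for large $m$. A rejection then reduces the error by a fixed factor, by (13). An acceptance multiplies it by at most $C/\ell$, by (15). So there is a nonrandom $\theta>0$ such that

$$Y_{m+1}\ge Y_m+2\theta\quad\text{and}\quad Y_m\ge\theta m\qquad\text{for all large } m. \tag{16}$$

Call a cycle *successful* if $\|q_i-x^*\|\le R_i$ for $i=0,\dots,\ell$. The inequality for $i=0$ holds in all late cycles, by (15). A late successful cycle passes both tests of Step 4, by (13) and (16). It therefore satisfies

$$Y_{m+1}-Y_m\ge(\alpha-o(1))(\log_2m)^2. \tag{17}$$

We show that enough cycles are successful when $0<\alpha<\alpha^*$. For (b), $\alpha$ is an arbitrary number in this interval, used only in the analysis.

Consider first the enlargement model with $\tau\le\sigma/2$, where $\alpha^*=\tau+\sigma/2\le\sigma$. If $\|q_i-x^*\|\le R_i$ in a late cycle, then (3), (11), (13) and (14) give

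$$\|q_{i+1}-x^*\|\le C(\sqrt\varepsilon+\ell\|v\|)\le C\ell k^{-\alpha^*}R_i\le R_{i+1}.$$

In this case every late cycle is successful.

In all remaining cases $\beta^*:=\alpha^*-\sigma$ is positive, and

$$\beta^*\le\min\{1/2,\ \tau+1/\bar n\},\qquad \sqrt\varepsilon\le Ck^{-\beta^*}\|d\|/c_k \tag{18}$$

for every answer in the cycle. Here and below we use that the parameters within a cycle are comparable to $c_k$. Choose $\eta>0$ so small that $3\eta<1/\bar n$ and that $\beta:=\beta^*-3\eta$ satisfies $\beta>0$ and $\sigma+\beta>\alpha$.

*Regular cycles.* Call an index $j$ *rough* if $a_j>j^{-1/2+\eta}$ or $b_j>j^{-1/\bar n+\eta}$. By (8), with $s$ close to $\bar n$,

$$\#\{j\le J: j\text{ is rough}\}\le CJ^{1-\eta}. \tag{19}$$

Call cycle $m$ *regular* if $Y_m\ge\theta m$ and the window $|j-Y_m|\le\ell^3$ contains no rough index. This is determined at the start of the cycle. Consider a regular cycle with $m$ large, and put $A=A_{\lfloor Y_m\rfloor}$. Throughout the window we have $j\ge k/(C\ell)$, so

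$$a_j+\|A_j-A\|\le C\ell^4k^{-1/2+\eta},\qquad b_j\le C\ell k^{-1/\bar n+\eta}. \tag{20}$$

Since $A$ is close to the monotone matrix $A_\infty$, we also have $\|A+cI\|\le Cc$ and $\|(A+cI)^{-1}\|\le2/c$ for $c\ge1$.

*Accuracy of one answer.* Let $R$ be $kc_k\rho$ or one of $R_0,\dots,R_{\ell-1}$. Suppose that, given the past, the query $x$ is uniform in a ball of radius at least $R/\ell$, all of whose points lie within $3R$ of $x^*$. We claim that, with conditional probability at least $1-k^{-\eta/2}$, every possible answer satisfies

$$\|y-x^*-Av\|\le k^{-\beta}R/c_k. \tag{21}$$

Let $c$ be the parameter of this query. Take $(y',v')$ from (14), and put

$$h=(A+cI)^{-1}(x-x^*),\qquad e=y'-x^*-Av'.$$

By (11), (13) and (18), both $\|h\|$ and $\|v'\|$ are at most $CR/c$. Choose $j$, before $x$ is drawn, so that $2^{-j}$ is comparable to $R/c$ and $h,v'\in B_j$. Then $|j-Y_m|=O(\ell^2)$, so $j,\dots,j+\ell$ lie in the window.

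The density of $h$ is at most $(C\ell)^n/|B_j|$. By (9) and Markov's inequality, outside an event of probability at most $(\ell+1)(C\ell)^nk^{-\eta}\le k^{-\eta/2}$ we have

$$\omega_j^{[i]}(h)\le k^\eta(a_j2^{-j}+b_i2^{-i}),\qquad i=j,\dots,j+\ell.$$

Take the largest $i$ in this range with $\|v'-h\|\le2^{1-i}$. Then $2^{-i}\le\|v'-h\|+2^{-j}/k$, and (10), (20) give

$$\|e\|\le C\ell^4k^{-1/2+2\eta}2^{-j}+C\ell k^{-1/\bar n+2\eta}\|v'-h\|. \tag{22}$$

On the other hand,

$$(A+cI)(v'-h)=-e+r+(y'-y)+c(v'-v),$$

and so

$$\|v'-h\|\le C\|e\|+C(k^{-\tau}+k^{-\beta^*})2^{-j}.$$

Substitute this into (22). The coefficient of $\|e\|$ on the right tends to zero. Using (18), we obtain

$$\|e\|\le C\ell^4k^{2\eta}\big(k^{-1/2}+k^{-\tau-1/\bar n}+k^{-\beta^*}\big)2^{-j}\le C\ell^4k^{2\eta-\beta^*}R/c_k.$$

Since $\|y-x^*-Av\|\le\|e\|+C\sqrt\varepsilon$, the claim follows.

If $\tau=0$, we are in the graph model and $\beta^*=1/\bar n$. Then (9) with $i=j$ gives directly

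$$\|e\|\le(a_j+b_j+\|A_j-A\|)2^{-j}.$$

So in this case (21) holds for *every* query within $3R$ of $x^*$, and no randomization is needed.

*Success of a regular cycle.* The claim applies to the queries of Step 2, with $R=kc_k\rho$. They satisfy $x-x^*=Ru_i+O(R/\ell)$. By (11) and (15), $\|v_i\|$ is comparable to $R/c_k$. By (12),

$$\langle v_i,x-x^*\rangle\ge c\|v_i\|^2/2\ge R\|v_i\|/C.$$

Hence $\langle v_i,u_i\rangle\ge R/(Cc_k)$ for large $m$. Each $v_i$ is thus at distance at least $R/(Cc_k)$ from the span of $v_1,\dots,v_{i-1}$. The matrix $V$ with columns $v_1,\dots,v_n$ has $|\det V|\ge(R/(Cc_k))^n$, and so $\|V^{-1}\|\le Cc_k/R$.

Suppose that (21) holds for these $n$ answers. We have

$$(M-A)v_i=(y_i-x^*-Av_i)+(x^*-z),\qquad \|x^*-z\|\le CR/(kc_k).$$

Therefore $\|M-A\|\le Ck^{-\beta}$, and $M$ is not reset to zero.

If $\|q_i-x^*\|\le R_i$, the claim applies to the next query of Step 3, with $R=R_i$. When (21) holds for it,

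$$\|q_{i+1}-x^*\|\le\|y-x^*-Av\|+\|M-A\|\|v\|\le Ck^{-\sigma-\beta}R_i\le R_{i+1}.$$

Thus a regular cycle fails with conditional probability at most $(n+\ell)k^{-\eta/2}$, which tends to zero. By the strong law for bounded martingale differences, almost surely only $o(K)$ of the first $K$ cycles are regular and unsuccessful. In (b), every late regular cycle is successful.

*Counting.* We claim that

$$Y_{K+1}\ge(\alpha-o(1))K(\log_2K)^2. \tag{23}$$

If all late cycles are successful, this follows from (17). In the other cases it suffices to consider those $K$ for which $Y_{K+1}\le K\log^3K$. By (16), each rough index lies in the windows of $O(\log^3K)$ of the first $K$ cycles. By (19), only $o(K)$ of these cycles are irregular. So all but $o(K)$ of them satisfy (17), and (23) follows using (16).

Finally, (11), (13) and $\|M\|\le\ell$ give $\|y-Mv-x^*\|\le C\ell\|x-x^*\|$ for every answer. Hence all queries of cycle $m$ lie within $2^{-Y_m+O(\ell^2)}$ of $x^*$. Since $k_m\log_2k_m\sim m(\log_2m)^2$, (23) proves (a). Letting $\alpha\uparrow\alpha^*$ proves (b) when $\alpha^*>0$. When $\alpha^*=0$, (16) suffices. □

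**Remark.** The exponent $\min\{\sigma,\tau\}$ of the hybrid step itself cannot be improved. For $T=I$ there are answers with $\varepsilon_k=0$ and $c_kv^k=(1-\delta_k)(x^k-y^k)$. With them, the hybrid step multiplies the error by exactly $(1-\delta_k+c_k\delta_k)/(1-\delta_k+c_k)$. Its exponent is thus strictly below $\alpha^*$, except in the enlargement model with $\sigma=\tau=0$.

## 4 Lower bounds for arbitrary methods

We now show that (6) cannot be exceeded, whatever memory and computation a method uses between queries.

**Theorem 2** *Assume (5), fix one of the two models, and let $\alpha>\alpha^*$. For every method there are a strongly convex function $f$ on $\mathbb R^n$ with Lipschitz gradient, and a set of positive measure of vectors $w$, with the following property. For $T=\nabla f$ and each such $w$, there is a solver for which, almost surely,*

$$\|x^k-x^*\|\ge k^{-\alpha k}\qquad\text{for all large } k.$$

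*If $\alpha>\sigma+1/2$, the solver can be taken to be exact.*

We construct random operators $S=T^{-1}=I+g$, where $g$ is a $\tfrac12$-Lipschitz gradient. Then $S$ is the gradient of a strongly convex function with Lipschitz gradient, and by conjugacy so is $T$. The solution of (1) is $S(w)$, and the graph of $T_w$ consists of the pairs $(y,v)=(S(u),u-w)$.

The following scheme measures what the method has learned. Fix $w$. Let $\{\mathcal G_j\}_{j\ge0}$ be a filtration for which the seed is $\mathcal G_0$-measurable. Let $X_j$ be $\mathcal G_j$-measurable vectors with limit $X$, and suppose that

$$\|X_i-X_j\|\le2^{-j}\quad(i\ge j),\qquad \mathbb P(\|X-x\|\le\rho\mid\mathcal G_j)\le\kappa_j2^j\rho \tag{24}$$

for all $\rho>0$ and all $\mathcal G_j$-measurable $x$, where the $\kappa_j\ge1$ are constants. Fix $\gamma\ge0$ and an integer $K_0\ge1$. Starting from $j_1=1$, define

$$\begin{gathered}s_k=\min\{j\ge0:\|x^k-X_j\|\ge4\cdot2^{-j}\},\qquad h_k=\max\{j_k,s_k\},\\ j_{k+1}=h_k+\lceil\gamma\log_2h_k\rceil+K_0.\end{gathered}$$

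Then $h_k\ge k$. With $R=\|x^k-X_{s_k}\|$ we have

$$R\ge4\cdot2^{-h_k},\qquad \tfrac34R\le\|x^k-X_j\|\le\tfrac54R\quad(j\ge s_k). \tag{25}$$

**Lemma 3** *Suppose that (24) holds, that the $k$-th response given to the method is $\mathcal G_{j_{k+1}}$-measurable for every $k$, and that $\sum_{j\ge1}\kappa_j^{1/2}j^{-1-\nu/2}<\infty$ for some $\nu>0$. Then, almost surely,*

$$\|x^k-X\|\ge k^{-(\gamma+\nu+o(1))k}.$$

**Proof.** By induction, $j_k$ is a stopping time and $x^k$ is $\mathcal G_{j_k}$-measurable. By (24), $x^k\ne X$ almost surely, so $s_k$ is finite.

If $h_k-j_k\ge t\ge1$, then $\|x^k-X\|\le10\cdot2^{-j_k-t}$. Therefore

$$\mathbb P(h_k-j_k\ge t\mid\mathcal G_{j_k})\le\min\{1,\,10\kappa_{j_k}2^{-t}\}. \tag{26}$$

For $Z_k=2^{(h_k-j_k)/2}$ this gives $\mathbb E(Z_k\mid\mathcal G_{j_k})\le C\kappa_{j_k}^{1/2}$. Since the $j_k$ are distinct, $\sum_kZ_kj_k^{-1-\nu/2}$ has finite expectation. So, for an almost surely finite $C'$,

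$$\sum_{k\le K}Z_k\le C'j_K^{1+\nu/2}\qquad\text{for all }K.$$

In particular $j_{k+1}-j_k=O(\log j_k)$, and hence $j_k=O(k\log k)$. By concavity of the logarithm,

$$\sum_{k\le K}(h_k-j_k)\le2K\log_2\big(C'j_K^{1+\nu/2}/K\big)\le(\nu+o(1))K\log_2K.$$

Thus $j_{K+1}\le(\gamma+\nu+o(1))K\log_2K$. By (25), $\|x^K-X\|\ge2^{-j_{K+1}}$. □

**Proof of Theorem 2.** We give three constructions, which bound the exponent by $\sigma+\tau+1/n$, by $\tau+\sigma/2$ and by $\sigma+1/2$. The first uses answers in the graph, the second uses enlargements, and the third uses exact answers.

In each construction the random data defining $S$ are independent of the seed. For a set of pairs (data, $w$) of positive measure, we obtain the required bound for almost every seed. All choices are Borel. Fubini's theorem then provides a single $S$ for which the bound holds on a set of $w$ of positive measure.

*1. The bound $\sigma+\tau+1/n$.* We make the operator independent of the late binary digits of the solution at the centers of many small balls. The solver will always answer at one of these centers.

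Fix $\beta>1/n$ and a large integer $t_0$. For $t\ge t_0$ put

$$\lambda_{t_0}=1,\qquad\lambda_{t+1}=\lambda_t/\log t,\qquad\rho_t=t^{-\beta}\lambda_t.$$

The *balls of level $t$* are the closed balls of radius $\rho_t$ centered at the points of $\lambda_t\mathbb Z^n$. For large $t_0$, balls of the same level are disjoint and $\rho_{t+1}\le\rho_t/10$. Moreover, the set

$$W=\{w\in[0,1]^n:\operatorname{dist}(w,\lambda_t\mathbb Z^n)\ge3\rho_t\text{ for all }t\ge t_0\}$$

has positive measure, because its complement in the cube has measure at most $C\sum_{t\ge t_0}t^{-\beta n}$.

The *depth* $D(B)$ of a ball is the largest $D$ for which there is a chain $B=B^0,B^1,\dots,B^D$ of balls with strictly decreasing levels, in which consecutive balls intersect. Let $B$ have center $p$ and level $t$. If a ball of level $t'$ occurs in such a chain, its center lies within $2\rho_{t'}$ of $p$. For $w\in W$ this forces $\|p-w\|\ge\rho_{t'}$. Hence

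$$D(B)\le\#\{t'<t:\rho_{t'}\le\|p-w\|\}. \tag{27}$$

Fix a smooth $\chi:\mathbb R^n\to[0,1]$, supported in the open unit ball and equal to one on the ball of radius $1/2$. To *flatten* a smooth function $\phi$ on $B$ means to replace it by

$$\phi(u)+\chi\big((u-p)/\rho_t\big)\big(\phi(p)-\phi(u)\big).$$

There is a constant $C_0\ge1$ with the following property. If $\|\nabla\phi\|\le N$ on $B$, then the new gradient has norm at most $C_0N$ on $B$, and the norm of the Hessian at each point increases by at most $C_0N/\rho_t$.

Let $m(B)$ be the least positive integer with

$$2^{-m(B)}\le\tfrac14\rho_t(2C_0)^{-D(B)-1}. \tag{28}$$

For $m\ge1$, start from the coordinate function $u\mapsto\langle e_1,u\rangle$. Flatten it on all balls with $m(B)\le m$, in increasing order of level, and call the result $\phi_m$. Only finitely many levels are involved, so $\phi_m$ is smooth.

By induction on the level, the gradient has norm at most $C_0^{D(B)}$ on $B$ just before the level of $B$ is processed. The balls containing a given point $u$ have distinct depths. Therefore

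$$\sum_m2^{-m}\|\nabla^2\phi_m(u)\|\le\sum_{B\ni u}2^{1-m(B)}\frac{C_0^{D(B)+1}}{\rho_{t(B)}}\le\sum_{D\ge0}2^{-D-2}=\frac12, \tag{29}$$

where $t(B)$ is the level of $B$. We also have

$$\nabla\phi_m(w)=e_1\quad(w\in W),\qquad\nabla\phi_m(p)=0\quad(m\ge m(B)). \tag{30}$$

For the second relation, note that flattening on $B$ makes the function constant within distance $\rho_t/2$ of $p$. Each later level $t'$ reduces this radius by at most $2\rho_{t'}$, and these losses total at most $2\rho_t/9$.

Let $\xi_1,\xi_2,\dots$ be independent fair binary digits, and set

$$S_j=I+\sum_{m\le j}2^{-m}\xi_m\nabla\phi_m,\qquad S=\lim_jS_j.$$

By (29) and (30), the series converges absolutely at every point and its partial sums are $\tfrac12$-Lipschitz. The convergence is thus locally uniform, and $S$ has the required form.

Fix $w\in W$. Let $\mathcal G_j$ be generated by the seed and $\xi_1,\dots,\xi_j$, and put

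$$X_j=S_j(w)=w+\sum_{m\le j}2^{-m}\xi_me_1. \tag{31}$$

Then $X=x^*$, and (24) holds with $\kappa_j=2$. Choose any $\gamma>\sigma+\tau+\beta$.

We now describe the $k$-th answer. Write $j=j_{k+1}$ and $h=h_k$. Let $u$ solve $S_j(u)+c_k(u-w)=x^k$. By (25),

$$3R/10\le c_k\|u-w\|\le5R/4.$$

Let $t$ be the least level with $\lambda_t\le\delta_kR/(10\sqrt n\,c_k)$. Choose a ball $B$ of that level whose center $p$ is nearest to $u$. Then $\|p-u\|\le\delta_kR/(20c_k)$ and $\|p-w\|\le2R/c_k$. Return

$$y=S_j(p),\qquad v=p-w,\qquad\varepsilon=0.$$

This response is $\mathcal G_j$-measurable. It meets the tolerance, since

$$\|r\|\le(c_k+\tfrac32)\|p-u\|\le\delta_kR/8,\qquad \|x^k-y\|\ge3R/10-3R/40>R/8.$$

It remains to check that $S_j(p)=S(p)$. By (30), it suffices that $m(B)\le j$. If $t=t_0$, then $m(B)$ is a constant. Otherwise, minimality of $t$, (25) and $h\ge k$ give

$$\lambda_{t-1}\ge2^{-h}h^{-\sigma-\tau}/C.$$

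Consequently $t\le Ch$, and

$$\log_2(1/\rho_t)\le h+(\sigma+\tau+\beta)\log_2h+o(\log h).$$

The levels $t'$ counted in (27) satisfy

$$\frac{\delta_kR}{10\sqrt n\,c_k}<\lambda_{t'}\le\frac{2t^\beta R}{c_k}.$$

The ratio of these two bounds is at most $Ch^{\tau+\beta}$. Since $\lambda_{t'+1}/\lambda_{t'}\to0$, the number of such levels is $o(\log h)$, uniformly in the query. Now (28) gives

$$m(B)\le h+(\sigma+\tau+\beta)\log_2h+o(\log h).$$

So $m(B)\le j$ for all queries, provided that $K_0$ is large enough.

Lemma 3 applies with any $\nu>0$. The sum $\gamma+\nu$ can be made arbitrarily close to $\sigma+\tau+1/n$.

*2. The bound $\tau+\sigma/2$.* Keep the digits, the filtration and the vectors $X_j$ given by the last expression in (31), now for any $w\in[0,1]^n$. Take $S(u)=u+\sum_m2^{-m}\xi_me_1$, so that $T_w(y)=y-X$. Completing the square shows that $v\in T_w^\varepsilon(y)$ if and only if $\|y-X-v\|^2\le4\varepsilon$.

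With $j=j_{k+1}$, return

$$v=\frac{x^k-X_j}{1+c_k},\qquad y=X_j+v,\qquad\varepsilon=4^{-j-1}.$$

Then $v\in T_w^\varepsilon(y)$ and $r=0$. By (25), $\|x^k-y\|\ge2^{-h_k}$. Thus (2) holds if $\gamma=\tau+\sigma/2$ and $K_0$ is large. Lemma 3 applies with any $\nu>0$.

*3. The bound $\sigma+1/2$.* We use random midpoint displacements; related random functions appear in the average-case analysis of root finding [6]. We describe the case $n=1$. For $n>1$, let $S$ be the identity in the other coordinates. Exact answers in those coordinates are explicit functions of $x^k$ and $w$, and the argument applies to the first coordinates.

Fix $\nu>\beta>1/2$. Put $\beta_t=\beta_0(t+1)^{-\beta}$, with $\beta_0>0$ so small that $\sum_{t\ge0}\beta_t^2\le1/32$. To the dyadic intervals $I\subset[0,1]$ attach independent variables $\xi_I$, uniform on $[-1,1]$, and the functions $\Lambda_I=\operatorname{dist}(\cdot,\mathbb R\setminus I)$.

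Build $g$ from zero in stages $t=0,1,\dots$. At stage $t$, call an interval $I$ of length $2^{-t}$ *active* if the current slope on it has absolute value at most $1/4$. Add $\beta_t\xi_I\Lambda_I$ for each active $I$. All slopes remain at most $1/2$ in absolute value, so the limit $g$ is $\tfrac12$-Lipschitz.

Fix a nondyadic $w\in(0,1)$, and let $I_t$ be the dyadic interval of length $2^{-t}$ containing it. Let $\Omega_w$ be the event that every $I_t$ is active. Kolmogorov's maximal inequality gives

$$\mathbb P(\Omega_w)\ge1-16\sum_t\beta_t^2\ge\tfrac12.$$

Let $\mathcal G_j$ be generated by the seed and the $\xi_I$ with $I\not\subseteq I_j$. Let $S_j$ be the operator obtained by setting $\xi_I=0$ for all $I\subseteq I_j$. It is $\mathcal G_j$-measurable and agrees with $S$ outside $I_j$. Put

$$X_j=w+\sum_{t<j}\beta_t\xi_{I_t}\Lambda_{I_t}(w).$$

On $\Omega_w$ we have $X_j=S_j(w)$ and $X=x^*$. Conditioning on all variables except $\xi_{I_j}$ proves (24) with

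$$\kappa_j=\frac1{\beta_j\operatorname{dist}(2^jw,\mathbb Z)}.$$

For $j\ge1$, the integral of $\kappa_j^{1/2}$ over $w\in(0,1)$ is at most $Cj^{\beta/2}$. So the series in Lemma 3 converges for almost every $w$.

Take $\gamma=\sigma$ and $j=j_{k+1}$. Respond to $x^k$ with the exact answer for $S_j$, namely $(S_j(u),u-w,0)$, where $S_j(u)+c_k(u-w)=x^k$. Lemma 3 applies to this run. On $\Omega_w$, (25) gives

$$|u-w|\ge\frac{3\cdot2^{-h_k}}{c_k+3/2}>2^{-j}.$$

Thus $u\notin I_j$ and $S_j(u)=S(u)$. On $\Omega_w$, the run therefore coincides with the run that receives exact answers for $S$. Since $\nu$ can be arbitrarily close to $1/2$, this gives the third bound.

Constructions 1 and 3 prove the theorem in the graph model. Constructions 2 and 3 prove it in the enlargement model. □

**Remark.** Suppose $\sigma=\tau=0$. In the second construction, $\gamma=0$ and $\kappa_j=2$. By (26), the increments $j_{k+1}-j_k$ have uniformly bounded conditional second moments. The strong law for martingales gives $j_k=O(k)$ almost surely, and so $\|x^k-x^*\|\ge2^{-O(k)}$. Hence, with fixed parameter and tolerance, no method can guarantee superlinear convergence in the enlargement model, even for translates of the identity.

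## 5 Concluding remarks

Theorems 1 and 2 identify the optimal generic exponent for the parameter sequences (5). In the graph model, the gains from large parameters and from accurate subproblems add in the exponent, whereas the hybrid step retains only the smaller of $\sigma$ and $\tau$. The dimension enters because a solver can steer its answers into small exceptional regions. A region of relative radius $b$ takes up a fraction of the volume of order $b^n$, so these regions can be relatively larger in higher dimensions without affecting a typical right-hand side.

The results are asymptotic, and the onset of the rate in Theorem 1 depends on $T$ and $w$. We count subproblems, not the work spent inside them. The lower bounds concern the worst solver allowed by (2), and a particular inner algorithm may behave better. We do not know whether randomization is necessary to attain (6) in general when $n\ge3$ and $\tau>0$.
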